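\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\be}{\boldsymbol{\epsilon}}
\newcommand{\E}{\mathbb{E}}

\title{\bf Oracle Bounds for Rules Extracted from Tree Ensembles: A Proof by One Expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A large tree ensemble can often be replaced by a handful of its decision rules. Liu, Mazumder and Radchenko showed that budgeted least squares selects such rules about as well as an oracle, even when the ensemble is grown on the same data. We give a shorter, self-contained proof of their theorem. We treat a rule as a set of interval conditions and a model as a set of rules. The noise is then controlled by one random variable, whose expectation is bounded in two lines by expanding a product. Completing a square finishes the proof. We do not enumerate the models within a budget, use a chi-square tail bound, or treat the three types of budget separately. The resulting inequality has explicit constants and holds for all budgets and ensembles at once.
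\end{abstract}

\section{Introduction}

Boosted trees and random forests predict well, but they contain far too many rules to read. \citet{lmr}, henceforth LMR, extract a small rule set by ridge-penalized least squares. Their estimator places a budget on the number of rules, on their total depth, or on their total feature count. Their main theorem bounds its prediction error by a constant multiple of the best penalized error within the same budget, plus a complexity term. The theorem assumes nothing about how the trees were grown.

\medskip
\noindent\textbf{Motivation:} Because the trees depend on the responses, the noise must be controlled over every rule set that could have appeared. The original proof does this by counting, for each type of budget, the rule sets that satisfy it. The budget couples the rules, since depth spent on one rule is unavailable to the others. If we instead sum over \emph{all} rule sets and discount each by its length, the coupling disappears and the sum factorizes. Our contributions are as follows.

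\begin{itemize}
\item We prove Theorem~1 of LMR in full, using one Gaussian integral, a product expansion, and the Markov and Cauchy--Schwarz inequalities (\S\ref{theory}, Appendix~\ref{proofs}).
\item With no additional steps, we obtain explicit constants and a single event on which the bound holds along the entire regularization path (\S\ref{theory}).
\item We recover the guarantee of LMR for solvers that are stopped early (\S\ref{theory}).
\end{itemize}

\subsection{Preliminaries and Related Work}

\noindent\textbf{Rules and Trees:} Sparse combinations of tree rules were studied by \citet{fp} and \citet{meinshausen}. For single optimal trees, oracle inequalities are due to \citet{donoho} and \citet{cg} under fixed design, and to \citet{xgt} under random design. The last of these bounds is uniform in the number of leaves and has a square-root form like \eqref{root} below. The only earlier proof that we know of the theorem considered here is that of LMR. We keep two of its ideas: the random rules are embedded in a deterministic collection, and repeated splits on one feature are merged into an interval.

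\medskip
\noindent\textbf{Model Selection:} Our tools are classical. Summable weights on models come from \citet{bc} and \citet{bm}. \citet{bn} combine such weights with an exponential moment of the projected noise. Product weights on subsets of variables, and the device of adjoining the true mean to each model space, both appear in \citet[Chapter~2]{giraud}. See also the treatment of sparse oracle inequalities in \citet{rh}.

\medskip
\noindent\textbf{Our Approach:} We apply product weights at two levels, first to the conditions within a rule and then to the rules within a model. This replaces all the combinatorics of the original proof by one formula. Appendix~\ref{discussion} compares the arguments step by step.

\section{The Estimator}\label{estimator}

We recall the estimator of LMR, with lighter indexing.

\medskip
\noindent\textbf{Notation:} The data are $\bx_1,\dots,\bx_n\in\mathbb{R}^p$ and $\by\in\mathbb{R}^n$, and $x_{ij}$ is coordinate $j$ of $\bx_i$. For $f:\mathbb{R}^p\to\mathbb{R}$, put $\bff=(f(\bx_1),\dots,f(\bx_n))^\top$ and $\|f\|_n=\|\bff\|/\sqrt n$, where $\|\cdot\|$ is the Euclidean norm. An ensemble is a finite collection of binary trees of depth at most $D$, in which every split compares one feature with a threshold. Each node $v$, internal or not, has a region $\Omega_v\subseteq\mathbb{R}^p$ cut out by the splits above it. Its rule is $\mu_v\mathbf{1}_{\Omega_v}$, where $\mu_v$ is the mean response in the node. The values $\mu_v$ play no role in our proof.

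\subsection{Formulation}

Give each node an attribute $a_v\ge0$ and choose a budget $K$. A function
\[
f=\sum_{v\in U}w_v\,\mu_v\mathbf{1}_{\Omega_v},\qquad w_v\in\mathbb{R},
\]
is \emph{feasible} if $\sum_{v\in U}a_v\le K$ and no node of $U$ descends from another. We regard the coefficient vector $w(f)=(w_v)$ as part of the description of $f$. For $\gamma\in(0,\infty]$, the estimator is any global minimizer, over feasible $f$, of
\begin{equation}\label{objective}
G(f)=\|\by-\bff\|^2+\gamma^{-1}\|w(f)\|^2 .
\end{equation}
This is Problem~(1) of LMR with the objective multiplied by two.

\subsection{Node Attributes}

There are three schemes. Under rule-weighting ($k=1$), $a_v=1$. Under depth-weighting ($k=2$), $a_v$ is the depth of $v$. Under feature-weighting ($k=3$), $a_v=m_v$, the number of distinct features in the splits above $v$. We write $\mathcal{C}_k(K)$ for the feasible class and $\widehat f_k$ for the estimator. Since $m_v\le\operatorname{depth}(v)\le D$, every member of $\mathcal{C}_k(K)$ satisfies
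\begin{equation}\label{budget}
\sum_{v\in U}m_v\le s_k,\qquad\text{where } s_1=KD,\quad s_2=s_3=K .
\end{equation}
This is the only property of the constraints that we use.

\section{Statistical Theory}\label{theory}

We state the results here and prove them in Appendix~\ref{proofs}.

\medskip
\noindent\textbf{Setting.} As in LMR, the design is deterministic and $\by=\bff^*+\be$, where $f^*$ is arbitrary and $\be\sim N(0,\sigma^2I_n)$ with $\sigma>0$. The ensemble may depend on $\by$ in any way.

\medskip
\noindent\textbf{Notation.} The rate and the oracle error are
\[
r_k=\frac{s_k\log(enp)}{n},\qquad
A_k=\inf_{f\in\mathcal{C}_k(K)}\Big\{\|f-f^*\|_n^2+\frac{\|w(f)\|^2}{n\gamma}\Big\}.
\]
The infimum is over the realized ensemble, so $A_k$ is random. We take $K,D\ge1$. The degenerate cases are covered at the end of \S\ref{proofthm}.

\medskip
\noindent\textbf{Results.} Inequality \eqref{squared} below is Theorem~1 of LMR with its universal constants made explicit.

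\begin{theorem}\label{main}
Let $\delta_0\in(0,1)$. With probability at least $1-\delta_0$, simultaneously for all ensembles, all $K,D\ge1$, all $\gamma\in(0,\infty]$ and all $k\in\{1,2,3\}$,
\begin{equation}\label{root}
\|\widehat f_k-f^*\|_n\le\sqrt{A_k}+4\sigma\sqrt{5r_k+\frac{\log(1/\delta_0)}{n}},
\end{equation}
and consequently
\begin{equation}\label{squared}
\|\widehat f_k-f^*\|_n^2\le 2A_k+160\,\sigma^2r_k+32\,\sigma^2\,\frac{\log(1/\delta_0)}{n}.
\end{equation}
\end{theorem}

\begin{remark}
LMR fix the budget in advance. Because Theorem~\ref{main} holds on a single event, the budget, depth, ridge parameter and weighting scheme may all be chosen after seeing the data. We have not optimized the constants.
\end{remark}

Suppose next that a solver stops at some $\widetilde f_k\in\mathcal{C}_k(K)$ with relative optimality gap $\tau\ge0$. This means that $(1-\tau)G(\widetilde f_k)\le G(f)$ for all $f\in\mathcal{C}_k(K)$. The same argument gives Corollary~1 of LMR.

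\begin{corollary}\label{approx}
Fix $k$, $K$ and $D$, and suppose that $\tau\le1-a$ for a constant $a\in(0,1]$. With probability at least $1-(enp)^{-s_k}$,
\[
\|\widetilde f_k-f^*\|_n^2\le a^{-1}\big(9A_k+384\,\sigma^2r_k+12\,\sigma^2\tau\big).
\]
\end{corollary}

\appendix

\section{Discussion of Earlier Proofs}\label{discussion}

The table lists the steps of the original proof and what takes their place.

\begin{center}
\small
\begin{tabular}{p{0.48\linewidth}p{0.44\linewidth}}
\toprule
\textbf{Proof of LMR} & \textbf{Present proof}\\
\midrule
Three deterministic function classes, with doubled budgets to contain $\widehat f_k-f$. &
One collection of subspaces, with no budget. Each $f$ is compared only with $f^*$.\\ \addlinespace
Three enumerations, two of which count the ways of dividing the budget among the rules. &
One product expansion, \eqref{product}.\\ \addlinespace
A cited chi-square tail bound, with a threshold and a union bound for each class. &
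The integral $\E e^{Z^2/4}=\sqrt2$ and one use of Markov's inequality.\\ \addlinespace
A cross term, split by the triangle inequality and absorbed by two uses of Young's inequality. &
One completed square, \eqref{sandwich}.\\
\bottomrule
\end{tabular}
\end{center}

One could also start from general model selection theory, such as that of \citet{bm} or \citet{bn}. That theory takes summable weights as a hypothesis, so a calculation like \eqref{product} would still be needed. One would also have to adapt it to a random feasible class and a ridge penalty. The argument below uses no such theorem.

\section{Proofs of the Results in Section~\ref{theory}}\label{proofs}

A \emph{condition} is a triple $(j,l,u)\in\{1,\dots,p\}\times\{1,\dots,n\}^2$, and observation $i$ satisfies it if $x_{lj}\le x_{ij}\le x_{uj}$. There are $N=n^2p$ conditions. A \emph{conjunction} is any set $R$ of conditions. Let $\bh_R\in\{0,1\}^n$ indicate the observations that satisfy every condition in $R$. In particular, $\bh_\emptyset$ is the all-ones vector.

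For a set $S$ of conjunctions, let $c(S)=\sum_{R\in S}|R|$, and let $P_S$ be the orthogonal projection onto the span of $\bff^*$ and $\{\bh_R:R\in S\}$. None of these objects is random. Define the finite sum
\[
W=\sum_S N^{-c(S)}\exp\Big(\frac{\|P_S\be\|^2}{4\sigma^2}\Big),
\]
taken over all sets $S$ of conjunctions. We prove the following lemma in \S\ref{prooflem}.

\begin{lemma}\label{moment}
$\E W\le e^5$.
\end{lemma}

\subsection{Proof of Theorem~\ref{main}}\label{proofthm}

By Markov's inequality, $W\le e^5/\delta_0$ with probability at least $1-\delta_0$. We work on this event, which does not involve the ensemble, $K$, $D$, $\gamma$ or $k$. Put $\rho=2\sigma\sqrt{5nr_k+\log(1/\delta_0)}$.

Let $f\in\mathcal{C}_k(K)$, and ignore any of its nodes that contain no observation. A node $v$ confines each of $m_v$ features to an interval. Shrinking each interval to the smallest and largest observed values in it does not change which observations lie in the node. The indicator vector of $v$ is therefore some $\bh_R$ with $|R|=m_v$. By \eqref{budget}, $\bff-\bff^*$ lies in the range of some $P_S$ with $c(S)\le s_k$. The term of $W$ indexed by $S$ is at most $W$, and $s_k\ge1$, so
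\[
\|P_S\be\|^2\le4\sigma^2\big[s_k\log(n^2p)+5+\log(1/\delta_0)\big]\le\rho^2 .
\]
Hence $|\be^\top(\bff-\bff^*)|\le\rho\|\bff-\bff^*\|$ by Cauchy--Schwarz. Expanding $\|\by-\bff\|^2=\|\be-(\bff-\bff^*)\|^2$ now gives, for every $f\in\mathcal{C}_k(K)$,
\begin{equation}\label{sandwich}
\big(\|\bff-\bff^*\|-\rho\big)^2\;\le\;\|\by-\bff\|^2-\|\be\|^2+\rho^2\;\le\;\big(\|\bff-\bff^*\|+\rho\big)^2 .
\end{equation}
Write $b(f)=(\|\bff-\bff^*\|^2+\gamma^{-1}\|w(f)\|^2)^{1/2}$. We apply the left inequality to $\widehat f_k$, use optimality, and apply the right inequality to an arbitrary $f\in\mathcal{C}_k(K)$:
\begin{equation}\label{chain}
\big(\|\widehat\bff_k-\bff^*\|-\rho\big)^2
\le G(\widehat f_k)-\|\be\|^2+\rho^2
\le G(f)-\|\be\|^2+\rho^2
\le\big(b(f)+\rho\big)^2 .
\end{equation}
Thus $\|\widehat\bff_k-\bff^*\|\le b(f)+2\rho$. Taking the infimum over $f$ and dividing by $\sqrt n$ gives \eqref{root}. Squaring, with $(x+y)^2\le2x^2+2y^2$, gives \eqref{squared}. \qed

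\medskip
\noindent\textbf{Degenerate Cases:} If $0\le K<1$ or $D=0$, all feasible functions are constant, so $S=\{\emptyset\}$ serves for every $f$. Then $P_S$ has rank at most two. Since $\mathbb{P}(\chi^2_2>t)=e^{-t/2}$, we have $\|P_S\be\|\le\rho$ with probability at least $1-\delta_0$, and \eqref{root} and \eqref{squared} follow as above.

\subsection{Proof of Corollary~\ref{approx}}

Take $\delta_0=\frac12(enp)^{-s_k}$. Since $nr_k\ge1$, we have $\log(1/\delta_0)\le2nr_k$ and $\rho^2\le28\sigma^2nr_k$. Identity \eqref{gauss} below with $P=I_n$ and Markov's inequality give $\|\be\|^2\le2\sigma^2n+8\sigma^2nr_k$ with probability at least $1-\delta_0$. Both this bound and \eqref{sandwich} therefore hold with probability at least $1-(enp)^{-s_k}$.

For any $f\in\mathcal{C}_k(K)$,
\[
G(\widetilde f_k)-G(f)\le\frac{\tau}{1-\tau}\,G(f)\le\frac{2\tau}{a}\big(b(f)^2+\|\be\|^2\big)=:\Delta .
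\]
Adding $\Delta$ in the middle step of \eqref{chain} gives $\|\widetilde\bff_k-\bff^*\|\le b(f)+2\rho+\sqrt\Delta$. As $a,\tau\le1$,
\[
\|\widetilde\bff_k-\bff^*\|^2\le3b(f)^2+12\rho^2+3\Delta
\le a^{-1}\big(9b(f)^2+384\,\sigma^2nr_k+12\,\sigma^2n\tau\big).
\]
Take the infimum over $f$ and divide by $n$. \qed

\subsection{Proof of Lemma~\ref{moment}}\label{prooflem}

A standard normal $Z$ satisfies $\E e^{Z^2/4}=(2\pi)^{-1/2}\int e^{-z^2/4}\,dz=\sqrt2$. If $P$ is a fixed orthogonal projection of rank $d$, then $\|P\be\|^2/\sigma^2$ is a sum of $d$ independent copies of $Z^2$, so
\begin{equation}\label{gauss}
\E\exp\big(\|P\be\|^2/(4\sigma^2)\big)=(\sqrt2)^{d}.
\end{equation}
The rank of $P_S$ is at most $|S|+1$, and the binomial theorem gives $\sum_RN^{-|R|}=(1+1/N)^N\le e$. Using $1+x\le e^x$, we conclude that
\begin{equation}\label{product}
\E W\le\sqrt2\sum_S\prod_{R\in S}\frac{\sqrt2}{N^{|R|}}
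=\sqrt2\prod_R\Big(1+\frac{\sqrt2}{N^{|R|}}\Big)
\le\sqrt2\,\exp\big(\sqrt2\,e\big)<e^5 .
\end{equation}
This proves the lemma. \qed

\end{document}
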